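# A short proof of consistency for the distance to the monotone functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The $L_r$-DIP of a function $H\in L_r(P)$, where $P$ is a probability on the line, is its distance to the nondecreasing functions. Cuesta-Albertos, Domínguez-Menchero and Matrán-Bea proved that, under independent sampling from $P$, the sample $L_r$-DIP is strongly consistent for $1\le r\le\infty$. For finite $r$ they proved the same for the best monotone approximation, provided that the theoretical one is unique. We obtain these results together from one elementary lemma. No approximation of $H$ and no uniform law of large numbers is used.

*Keywords:* Monotone functions; $L_r$-DIP; Best monotone approximation; Strong consistency; Lower semicontinuity

## 1. Introduction

Fitting a monotone function to data is a basic problem of order restricted inference [1], and its consistency has long been studied when the underlying function is itself monotone (see, e.g., [8]). When it is not, one also wants to know how far from monotone it is. For this purpose Cuesta-Albertos, Domínguez-Menchero and Matrán-Bea [4] introduced the $L_r$-DIP, which takes its name from the dip of Hartigan and Hartigan [9].

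The central result of [4] is the strong consistency of the sample $L_r$-DIP (Theorems 3.1.4 and 3.2.3 there) and, for finite $r$ and under uniqueness, of the best approximation (Theorem 3.1.5). It is proved by three separate arguments. For finite $r$, the DIP is handled first for step functions and then by density. For $r=\infty$, a description of the best $L_\infty$-approximations is taken from earlier work. The convergence of the approximations uses a tightness estimate, two refinements of Skorohod's representation theorem, and a second density argument. The same authors study the subject in [3, 5]; we have not had access to the proofs in those two papers.

A more recent route goes through a law of large numbers that is uniform over a bounded class of monotone functions. Guyader et al. [7, Proposition 1 and Section 5.1] follow it for $r=2$, bounded $H$ and nonatomic $P$, and tools for other finite $r$ are in [13]. Besides the uniform law itself, this route needs a reduction to bounded $H$ and another argument for $r=\infty$, because uniformity fails in general. Indeed, if $P$ is nonatomic and $c>0$, the monotone function $c\,I_{(\max_{i\le n}X_i,\infty)}$ vanishes on the sample. Yet its $L_\infty(P)$-norm is $c$, and its $L_r(P)$-norm is unbounded as $c$ grows.

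The proof given here avoids all these devices. It rests on one observation: if $g$ is nondecreasing, the single value $g(s)$ bounds $H-g$ from below on the whole set $\{x\le s: H(x)>q\}$. Countably many sets of this kind, and their mirror images, detect the error of every monotone function. The ordinary strong law is therefore enough.

The general scheme is classical. Combining compactness with a one-sided law of large numbers goes back to Wald [15]; see [10, 11] for modern versions. Subsequences and Fatou's lemma also appear in the proof of [4, Theorem 3.1.5], once the consistency of the DIP is known. The use of a countable determining family follows Varadarajan [14], and the exhaustion by finite unions follows [2, Theorem 2.2]. Passing from level sets to integrals is familiar from Fatou's lemma for varying measures [6, 12]. Our contribution is the choice of sets, which makes the scheme work directly for every Borel $H$, every $P$ and every $r$. None of the results just cited is used in the proofs.

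Section 2 fixes the notation. Section 3 contains the lemma and the main result, Theorem 3.1.2, followed by a complement on $r=\infty$. Section 4 gives the consequence for nonparametric regression.

**Remark.** Throughout, "monotone" means nondecreasing, and monotone functions may take the values $\pm\infty$. The Appendix checks that the theorems of [4] also follow if only real values are admitted.

## 2. The distance to the monotone functions

Let $X_1,X_2,\dots$ be independent real random variables on $(\Omega,\sigma,\mu)$ with common distribution $P$. Let $P_n=P_{n,\omega}$ be the sample distribution of $X_1(\omega),\dots,X_n(\omega)$. The norms of $L_r(P)$ and $L_r(P_n)$ are written $\|\cdot\|_r$ and $\|\cdot\|_r^n$. Let $C$ be the set of monotone functions $g:\mathbb R\to[-\infty,\infty]$. For a real Borel function $H$, the theoretical and sample $L_r$-DIPs are

$$D_r(P,H)=\inf_{g\in C}\|H-g\|_r,\qquad D_r(P_n,H)=\inf_{g\in C}\|H-g\|_r^n. \tag{1}$$

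A function in $C$ that attains the first (resp. second) infimum is called a theoretical (resp. sample) best approximation.

We need two standard facts. Both hold because a monotone function, as a map into $[-\infty,\infty]$, has only countably many discontinuities.

(i) Let $S$ be the countable set formed by the rationals and the atoms of $P$. If $g\in C$, then

$$g(x)=\inf_{s\in S,\ s\ge x}g(s)=\sup_{s\in S,\ s\le x}g(s)\quad\text{for $P$-a.e. }x. \tag{2}$$

This is clear on $S$ and at the continuity points of $g$. The remaining points form a countable set containing no atom.

(ii) (Helly's selection principle.) Every sequence in $C$ has a subsequence converging pointwise to an element of $C$. To see this, extract a subsequence that converges on the rationals. By monotonicity it converges at each continuity point of its upper limit. A second diagonal extraction deals with the countably many other points.

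## 3. Consistency of the $L_r$-DIP and of the best approximations

### 3.1. A common proof for $1\le r\le\infty$

The lemma says that, along a convergent sequence of monotone functions, the sample cannot asymptotically underestimate the error of the limit. The exceptional set does not depend on the sequence, which may therefore be chosen after seeing $\omega$.

**Lemma 3.1.1.** *Let $H$ be a real Borel function. For $\mu$-a.e. $\omega$ the following holds. Whenever $n_k\uparrow\infty$, $g_k\in C$ and $g_k\to g$ pointwise,*

$$\|H-g\|_r\le\liminf_k\|H-g_k\|_r^{n_k},\qquad 1\le r\le\infty .$$

**Proof.** For $s\in S$ and rational $q$, put

$$A(s,q)=\{x\le s: H(x)>q\},\qquad B(s,q)=\{x\ge s: H(x)<q\}.$$

These sets have countably many finite unions $F$. By the strong law of large numbers, for $\mu$-a.e. $\omega$ we have $P_n(F)\to P(F)$ for all of them. Fix such an $\omega$.

Given $t>0$, call $A(s,q)$ *good* if $q>g(s)+t$, and call $B(s,q)$ *good* if $q<g(s)-t$.

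The good sets cover $\{|H-g|>t\}$ up to a $P$-null set. Indeed, let $x$ satisfy (2) and $H(x)>g(x)+t$. Then $H(x)>q>g(s)+t$ for some $s\ge x$ in $S$ and some rational $q$, so $x$ lies in a good $A(s,q)$. The case $H(x)<g(x)-t$ is symmetric.

On a good $A(s,q)$ we have $H-g_k\ge q-g_k(s)$, and this constant exceeds $t$ for large $k$. Likewise, on a good $B(s,q)$ we have $g_k-H\ge g_k(s)-q>t$ for large $k$. Hence a finite union $F$ of good sets is eventually contained in $\{|H-g_k|>t\}$, and

$$P(F)=\lim_kP_{n_k}(F)\le\liminf_kP_{n_k}\{|H-g_k|>t\}.$$

Letting $F$ increase to the union of all the good sets, we get

$$P\{|H-g|>t\}\le\liminf_kP_{n_k}\{|H-g_k|>t\},\qquad t>0. \tag{3}$$

If $r<\infty$, multiply (3) by $rt^{r-1}$, integrate over $t>0$ and apply Fatou's lemma. If $r=\infty$ and $0<t<\|H-g\|_\infty$, the left side of (3) is positive, so $\|H-g_k\|_\infty^{n_k}>t$ for large $k$. □

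**Theorem 3.1.2** (Consistency of the $L_r$-DIP and of the best approximation). *Let $X_1,X_2,\dots$ be independent with distribution $P$, let $1\le r\le\infty$, and let $H\in L_r(P)$. Then, for $\mu$-a.e. $\omega$:*

(a) $D_r(P_n,H)\to D_r(P,H)$.

(b) *If the theoretical best approximation $h$ is $P$-a.s. unique, every sequence $\{h_n\}$ of sample best approximations converges to $h$, $P$-a.s.*

**Proof.** Write $D=D_r(P,H)$ and $D_n=D_r(P_n,H)$. For a fixed $G\in C\cap L_r(P)$ we have, $\mu$-a.s.,

$$\limsup_nD_n\le\limsup_n\|H-G\|_r^n\le\|H-G\|_r .$$

For finite $r$ this is the strong law. For $r=\infty$ it holds because a.s. no $X_i$ falls in the null set $\{|H-G|>\|H-G\|_\infty\}$. Letting $G$ run through a minimizing sequence gives $\limsup_nD_n\le D$ a.s. Fix an $\omega$ for which both this inequality and Lemma 3.1.1 hold.

Take any $h_n\in C$ with $\|H-h_n\|_r^n\le D_n+1/n$. If a subsequence $\{h_{n_k}\}$ converges pointwise to $g$, the lemma gives

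$$D\le\|H-g\|_r\le\liminf_kD_{n_k}\le D. \tag{4}$$

By (ii), we can choose such a subsequence with $D_{n_k}\to\liminf_nD_n$. This proves (a).

Under the hypotheses of (b), (4) shows that every pointwise subsequential limit of $\{h_n\}$ equals $h$, $P$-a.s. Let $\bar h=\limsup_nh_n\in C$. For each $s\in S$, (ii) provides such a limit $g_s$ with $g_s(s)=\bar h(s)$. Since $S$ is countable, for $P$-a.e. $x$ we have

$$\bar h(s)=g_s(s)\le g_s(x)=h(x)\quad\text{for all }s\in S,\ s\le x .$$

By (2), $\bar h\le h$ $P$-a.s. Symmetrically, $\liminf_nh_n\ge h$ $P$-a.s. □

Part (a) is Theorems 3.1.4 and 3.2.3 of [4], and part (b) for finite $r$ is Theorem 3.1.5. Independence was used only through the strong law for countably many fixed integrable functions. By Birkhoff's theorem, the same proof therefore covers stationary ergodic sequences.

### 3.2. The conditional midrange

Best $L_\infty$-approximations are seldom unique, so [4, Theorem 3.2.2] treats a particular one, the conditional midrange $M=\frac12(U+L)$. Here $U(x)$ is the $P$-essential supremum of $H$ on $(-\infty,x]$, and $L(x)$ is its $P$-essential infimum on $[x,\infty)$. If the half-line in question is $P$-null, one sets $U(x)=\operatorname{ess\,inf}H$, respectively $L(x)=\operatorname{ess\,sup}H$. Replacing $P$ by $P_n$ defines $U_n$, $L_n$ and $M_n$.

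We include this result for completeness. The idea, that sample maxima converge to essential suprema, is the one used in [4].

**Proposition 3.2.1.** *If $H\in L_\infty(P)$, then for $\mu$-a.e. $\omega$ we have $M_n(x)\to M(x)$ for every $x$.*

**Proof.** Consider the sets $A(x,q)=\{y\le x:H(y)>q\}$ for real $x$ and $q\in\mathbb Q\cup\{-\infty\}$. For fixed $q$ they increase with $x$, so the union of the $P$-null ones is $P$-null. Each one of positive probability contains some $A(s,q)$, $s\in S$, of positive probability. Hence a.s., for all $x$ and $q$, the sequence $\{X_i\}$ visits $A(x,q)$ if and only if $P(A(x,q))>0$.

If $P(-\infty,x]>0$, it follows that $U_n(x)\to\sup\{H(X_i):X_i\le x\}=U(x)$. Otherwise no $X_i$ is at most $x$. Then $U_n(x)=\min_{i\le n}H(X_i)$, which does not depend on $x$ and tends a.s. to $\operatorname{ess\,inf}H=U(x)$. The argument for $L$ is symmetric. □

## 4. Consistency in nonparametric regression

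As in [4, Theorem 4.1], the function $H$ may be replaced by an estimate.

**Corollary 4.1.** *Let $(X_i,Y_i)$ be independent copies of $(X,Y)$, where $X$ has distribution $P$ and $\|Y\|_r<\infty$, $1\le r\le\infty$. Let $m(x)=E(Y\mid X=x)$. If the estimators $m_n$ satisfy $\|m_n-m\|_r^n\to0$ $\mu$-a.s., then $D_r(P_n,m_n)\to D_r(P,m)$ $\mu$-a.s.*

**Proof.** Conditional expectation contracts $L_r$, so Theorem 3.1.2(a) applies to $m$. By the triangle inequality, $|D_r(P_n,m_n)-D_r(P_n,m)|\le\|m_n-m\|_r^n$. □

The analysis of kernel estimators in the rest of [4, Section 4] is a separate matter, which we do not revisit.

## Appendix

Admitting infinite values in $C$ changes neither the DIP nor the uniqueness hypothesis of [4, Theorem 3.1.5].

**Proposition A.1.** *Let $H\in L_r(P)$, $1\le r\le\infty$.*

(a) *The infima in (1) are unchanged if $g$ is required to be real-valued.*

(b) *If $r<\infty$ and $h$ is the $P$-a.s. unique best approximation among real-valued monotone functions, it is also the $P$-a.s. unique one in $C$.*

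**Proof.** (a) If $g\in C$ and $\|H-g\|_r<\infty$, then $g\in L_r(P)$. The real monotone functions $\max\{-j,\min(g,j)\}$ therefore converge to $g$ in $L_r(P)$. The same applies to $P_n$.

(b) By (a), $h$ is a best approximation in $C$. Let $g$ be another one, and consider the pointwise medians

$$u=\operatorname{med}(h-1,g,h+1),\qquad v=\operatorname{med}(g-1,h,g+1).$$

Both are monotone, and $u$ is real-valued. Wherever $g$ is finite, hence $P$-a.s., they lie between $g$ and $h$ and satisfy $u+v=g+h$. By convexity,

$$\|H-u\|_r^r+\|H-v\|_r^r\le\|H-g\|_r^r+\|H-h\|_r^r=2D_r(P,H)^r,$$

where the superscript $r$ denotes a power. Each term on the left is at least $D_r(P,H)^r$, so $u$ is a best approximation. Thus $u=h$ $P$-a.s., which forces $g=h$ $P$-a.s. □
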